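# Slack Variables versus Size in Exact Formulations of Interval Semidefinite Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The reduced vertex formulation of Calafiore and Dabbene for interval semidefinite programs needs one slack variable for each of the $m$ design variables with uncertain coefficients. We ask how large an exact semidefinite description of the robust feasible set must be if only $k\le m$ slack variables are allowed. For interval linear programs with $n$ constraints, we prove that the worst-case size is $(1+o(1))\,n2^{m-k}$ as $n/m^2\to\infty$, so that each omitted slack variable doubles the size. A weaker exponential bound holds for almost all interval radii when $k\le\min(m,n)$. For an explicit family with radii 0 and 1 and $M$ design variables in total, polynomial size requires $M-O(M^{2/3}\log M)$ slack variables. Finally, we construct interval matrix inequalities of odd order $n$, with $m=(n-1)^2/4$, for which omitting a fixed fraction of the slack variables raises the size from at most $n2^{n-1}+2m$ to $2^{\Omega(n^2)}$.

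**Keywords** Semidefinite optimization · Interval uncertainty · Slack variables · Extended formulations · Lower bounds

## 1 Introduction

An interval semidefinite program (SDP) asks for the minimum of a linear function under a robust linear matrix inequality (LMI)

$$\bar F(x,y)+\Delta_0+\sum_{j=1}^m x_j\Delta_j\preceq0,\qquad \forall\,\Delta_j\in\mathbb S^n:\ |\Delta_j|\le B_j,\quad j=0,\dots,m. \tag{1}$$

Here $\bar F$ is affine, and the symmetric matrices $B_j\ge0$ contain the interval radii. We distinguish the design variables $x\in\mathbb R^m$, whose coefficients are uncertain, from any further design variables $y$, whose coefficients are known.

Calafiore and Dabbene [1, Theorem 2.1] proved that (1) holds if and only if some $\xi\in\mathbb R^m$ satisfies

$$\bar F(x,y)+S\Big(B_0+\sum_{j=1}^m\xi_jB_j\Big)S\preceq0,\qquad -\xi\le x\le\xi, \tag{2}$$

for the $2^{n-1}$ diagonal sign matrices $S$ with $S_{11}=1$. The orders of the constraints in (2) add up to $n2^{n-1}+2m$. For a linear program (LP), all matrices are diagonal and this number drops to $n+2m$. In both cases, the slack vector $\xi$ is what prevents exponential growth in $m$.

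It is not evident that so many slack variables are needed. A single interval inequality has a description of polynomial size with only $O(m/\log m)$ of them, each bounding a partial sum. One might hope that several constraints could share such variables, or that large LMIs could replace them.

We show that, in general, neither is possible. Our bounds apply to every exact description of the robust feasible set by LMIs, whatever its slack variables represent.

Section 2 deals with interval LPs. The main result, in Sect. 2.3, gives instances whose smallest formulation with $k$ slack variables has size between

$$n\,2^{(m-k)(1-k/n)}\qquad\text{and}\qquad n\,2^{m-k}+2k .$$

These instances have radii of very different magnitudes. Moreover, the two bounds are close only when there are many variables $y$. The next two results address these restrictions in turn, with weaker bounds. Section 2.4 treats almost all radii. Section 2.5 gives explicit instances in which polynomial size requires nearly one slack variable per design variable, with $y$ included in the count.

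Finally, Sect. 3 considers full coefficient matrices. There, omitting a fixed fraction of the slack variables can cost more than any fixed power of the vertex count $2^{n-1}$.

### 1.1 Related Literature

Robust interval LPs go back to Soyster [2], and the sign matrices in (2) to Rohn [3]. Kreinovich [4] showed that certain vertex tests of Rohn cannot be shortened. That result concerns the choice of vertices and does not cover reformulations with new variables.

The closest earlier result is due to Conforti, Di Summa and Faenza [5]. They prove that polynomial-size *linear* formulations of the convex hull of two polytopes in $\mathbb R^d$ may need $\Omega(d)$ additional variables. The usual tool for such bounds is facet counting: eliminating $k$ variables from $N$ inequalities leaves at most $N^{k+1}$ facets. The polyhedra studied here have at most $n2^m$ facets, so for polynomial $N$ this estimate stops at $k$ of order $m/\log m$. We reach $(1-o(1))m$, allow semidefinite formulations, and determine the worst-case trade-off asymptotically for large $n$.

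For SDPs, lower bounds on size are known when there are no slack variables [6], and when their number is unrestricted [7–9]. Bounds of the latter type cannot give our LP results, since the sets in question have descriptions of size $n+2m$.

The proofs use several known ideas. Lemma 2.2 starts from the factorization of lifts in [10]. Theorem 2.1 defeats algebraic relations by rapidly growing numbers, as in Strassen [11]. Theorem 2.2 uses Valiant's dimension count for matrix rigidity [12] and a rank estimate in the spirit of the algebraic proof of Kleitman's theorem in [13]; related ranks are studied in [14]. Lemma 2.3 rests on Nayak's argument for quantum random access codes [15]. The scaling step of Theorem 2.3 follows the rank bounds for design matrices in [16, 17].

### 1.2 Notations

Absolute values and the signs $\le,<$ act entrywise, while $\preceq$ is the semidefinite order on the space $\mathbb S^n$ of real symmetric matrices. We write $e_j$ for a coordinate vector, $\mathbf 1$ for a vector of ones, $\odot$ for the Hadamard product and $\|\cdot\|_F$ for the Frobenius norm. For $R\in\mathbb R^{n,m}$ with $R\ge0$, the vector $r_i\in\mathbb R^m$ is the $i$th row of $R$, and $T_i\doteq\{j:R_{ij}>0\}$ is its support. "Almost all" refers to Lebesgue measure.

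## 2 Interval LPs

An *exact formulation* of a set $\mathcal F$, of *size* $N$ and with $k$ *slack variables*, is an identity

$$\mathcal F=\{z:\ \exists\,\xi\in\mathbb R^k,\ G(z,\xi)\succeq0\},$$

where $G$ is an affine map into $\mathbb S^N$. A system of LMIs and linear inequalities is put in this form by block-diagonal stacking, so its size is the sum of the orders. The coefficients of $G$ are arbitrary real numbers.

Given $R\in\mathbb R^{n,m}$ with $R\ge0$, consider the interval constraints $\Delta x\le y$ for all $|\Delta|\le R$. They are a diagonal instance of (1), with robust feasible set

$$\mathcal K(R)\doteq\{(x,y)\in\mathbb R^m\times\mathbb R^n:\ R|x|\le y\}.$$

**Problem 2.1** (Size with Few Slack Variables) Given $0\le k\le m$, find the least size $N_k(R)$ of an exact formulation of $\mathcal K(R)$ with $k$ slack variables.

Two of our bounds are expressed through

$$\mu\doteq(m-k)\Big(1-\frac kn\Big). \tag{3}$$

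### 2.1 Naive Elimination Approach

The obvious way to omit a slack variable is to enumerate the sign of the corresponding design variable.

**Lemma 2.1** *For every $R\ge0$ and $0\le k\le m$, we have $N_k(R)\le n2^{m-k}+2k$.*

*Proof* Impose $-\xi_j\le x_j\le\xi_j$ for $j\le k$, together with

$$\sum_{j\le k}R_{ij}\xi_j+\sum_{j>k}R_{ij}s_jx_j\le y_i$$

for all $i$ and all signs $s_{k+1},\dots,s_m$. □

Every interval LP with $n$ inequality constraints and $m$ uncertain columns arises from some $\mathcal K(R)$ by an affine substitution for $y$. The upper bound therefore holds for all of them.

### 2.2 A Necessary Condition

We call *kernel* a positive semidefinite matrix $E$, partitioned into $N\times N$ blocks $E(s,s')$ indexed by $s,s'\in\{\pm1\}^m$, whose diagonal blocks have trace one. Its entries lie in $[-1,1]$. A kernel *separates* the index $j$ if $E(s,s')=0$ whenever $s_j\ne s'_j$.

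The next lemma underlies all our bounds. Its essential feature is that a single subspace $\Lambda$ serves every row. It applies in particular to $\mathcal F=\mathcal K(R)$, and the general case will be needed in Sect. 3.

**Lemma 2.2** *Let $R\ge0$ have no zero column. Let $\mathcal F$ contain the origin and generate a cone whose closure is $\mathcal K(R)$. Suppose that $\mathcal F$ has an exact formulation of size $N$ with $k\le m$ slack variables. Then there exist a subspace $\Lambda\subseteq\mathbb R^m$ of dimension $m-k$ and kernels $H_i$, $E_{ij}$, for $1\le i\le n$ and $j\in T_i$, such that:*

(a) *$\sum_i\operatorname{rank}H_i\le N$, and $\operatorname{rank}\sum_{j\in T_i}E_{ij}\le N$ for each $i$;*

(b) *$E_{ij}$ separates $j$;*

(c) *$\sum_{j\in T_i}R_{ij}\lambda_j(E_{ij}-H_i)=0$ for all $i$ and all $\lambda\in\Lambda$.*

*Proof* Write $z=(x,y)$ and $\mathcal L\doteq\{(z,\xi):G(z,\xi)\succeq0\}$. After a translation of $\xi$, we may assume $0\in\mathcal L$. Each function

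$$\phi_{i,s}(z)\doteq y_i-\sum_jR_{ij}s_jx_j$$

has minimum zero on $\mathcal L$.

Let the columns of $V$ be an orthonormal basis for the range of $G$ at a relative interior point of $\mathcal L$. This range contains the range of $G$ at every point of $\mathcal L$, and hence at every point of its affine hull. Within that hull, $\mathcal L$ is thus described by the strictly feasible LMI $V^\top GV\succeq0$. Strong duality gives $P_{i,s}\succeq0$ with $\phi_{i,s}=\operatorname{tr}(P_{i,s}V^\top GV)$ on $\mathcal L$.

Place the matrices $(VP_{i,s}V^\top)^{1/2}$ side by side in a matrix $Y$ with $N$ rows, and define

$$\Gamma(z,\xi)\doteq Y^\top G(z,\xi)Y .$$

On $\mathcal L$, this matrix is positive semidefinite, and its diagonal block of index $(i,s)$ has trace $\phi_{i,s}(z)$. In particular $\Gamma(0)=0$, so $\Gamma$ is linear. Both properties therefore hold on the cone generated by $\mathcal L$. All values of $\Gamma$ have range in the range of $Y^\top$, which has dimension at most $N$.

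For $\varepsilon>0$, consider the points

$$p_i=(0,\ e_i+\varepsilon\mathbf 1),\qquad z_j^\pm=(\pm e_j,0)+\sum_iR_{ij}\,p_i .$$

They are interior to $\mathcal K(R)$, so they belong to the convex cone generated by $\mathcal F$. Choose lifts $\hat p_i,\hat z_j^\pm$ in the cone generated by $\mathcal L$. Then

$$\tfrac12(\hat z_j^++\hat z_j^-)-\sum_iR_{ij}\hat p_i=(0,u_j),\qquad u_j\in\mathbb R^k .$$

Choose a subspace $\Lambda_\varepsilon$ of dimension $m-k$ on which $\sum_j\lambda_ju_j=0$.

The matrices $\Gamma(\hat p_i)$ and $\Gamma(\hat z_j^\pm)$ are positive semidefinite, with traces bounded as $\varepsilon\to0$. Along a subsequence they converge to matrices $\hat H_i$ and $\hat E_j^\pm$, and $\Lambda_\varepsilon$ converges to a subspace $\Lambda$ of dimension $m-k$. Linearity of $\Gamma$ gives

$$\sum_j\lambda_j\Big(\tfrac12(\hat E_j^++\hat E_j^-)-\sum_iR_{ij}\hat H_i\Big)=0,\qquad\forall\lambda\in\Lambda. \tag{4}$$

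The diagonal block $(i',s)$ of $\hat H_i$ has trace one if $i'=i$, and zero otherwise. The diagonal block $(i,s)$ of $\hat E_j^\pm$ has trace $R_{ij}(1\mp s_j)$. In a positive semidefinite matrix, a diagonal block of trace zero forces its whole block row and column to vanish.

Let $H_i$ and $E_{ij}$ be the principal submatrices of $\hat H_i$ and $(\hat E_j^++\hat E_j^-)/(2R_{ij})$ on the blocks $(i,s)$, $s\in\{\pm1\}^m$. They are kernels. Property (b) holds because $\hat E_j^\pm$ is supported on the blocks with $s_j=\mp1$. Restricting (4) to the blocks of row $i$ gives (c), since the terms with $R_{ij}=0$ vanish there.

Finally, every linear combination of the limit matrices has rank at most $N$, and $\sum_i\hat H_i=\operatorname{diag}(H_1,\dots,H_n)$. This proves (a). □

We shall also use (c) entry by entry. For an entry position $\omega$, define $w^{i,\omega}\in\mathbb R^m$ by $w^{i,\omega}_j=R_{ij}[E_{ij}]_\omega$ for $j\in T_i$, and $w^{i,\omega}_j=0$ otherwise. Then

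$$w^{i,\omega}-[H_i]_\omega\,r_i\in\Lambda^\perp,\qquad\dim\Lambda^\perp=k. \tag{5}$$

### 2.3 A Matching Lower Bound

We can now prove the main result, which says that naive elimination is asymptotically optimal in the worst case.

**Theorem 2.1** (Each Omitted Slack Variable Doubles the Size) *Let $\pi_{ij}$, for $1\le i\le n$ and $1\le j\le m$, be distinct primes, and let $R_{ij}=\pi_{ij}^{\,\tau}$. For every sufficiently large integer $\tau$ and all $0\le k\le m$,*

$$n\,2^{\mu}\ \le\ N_k(R)\ \le\ n\,2^{m-k}+2k .$$

*Proof* The upper bound is Lemma 2.1. For the lower bound, consider a formulation of size $N$. We may assume $N\le n2^m$. Apply Lemma 2.2 and set $d=m-k$. If $d=0$, the claim follows from (a), so let $d\ge1$.

Let the rows of $A\in\mathbb R^{d,m}$ be a basis of $\Lambda$, and let $A_J$ be the submatrix with columns in $J$. For each $i$, choose a set $J_i$ of $d$ columns that maximizes

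$$|\det A_J|\prod_{j\in J}R_{ij}.$$

For $j\in J_i$, let $\lambda^{ij}$ be the vector of $\Lambda$ that equals one at $j$ and zero on $J_i\setminus\{j\}$. Cramer's rule and the choice of $J_i$ give

$$R_{il}\,|\lambda^{ij}_l|\le R_{ij},\qquad l\notin J_i. \tag{6}$$

Put $\eta=(4mn4^m)^{-1}$. Call the pair $(i,j)$, with $j\in J_i$, *good* if $R_{il}|\lambda_l^{ij}|\le\eta R_{ij}$ for all $l\notin J_i$, and *bad* otherwise. Let $c_i$ be the number of good pairs in row $i$.

We first show that $\operatorname{rank}H_i\ge2^{c_i}$. For a good pair, (c) gives

$$E_{ij}-H_i=\sum_{l\notin J_i}\frac{R_{il}\lambda_l^{ij}}{R_{ij}}\,(H_i-E_{il}).$$

By (b), all entries of $H_i(s,s')$ then have modulus at most $2m\eta$ whenever $s_j\ne s'_j$.

Take $2^{c_i}$ sign vectors with distinct restrictions to the good indices of row $i$. In each corresponding diagonal block of $H_i$, select a diagonal entry of value at least $1/N$. In the resulting principal submatrix, the off-diagonal moduli in each row add up to at most

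$$2^m\cdot2m\eta=\frac1{2n2^m}<\frac1N .$$

This submatrix is strictly diagonally dominant, and hence nonsingular.

We next show that, for large $\tau$, there are at most $kd$ bad pairs. Suppose that there are $kd+1$ of them. By (6), each has an index $l=l(i,j)\notin J_i$ with

$$\eta\,(\pi_{ij}/\pi_{il})^\tau<|\lambda^{ij}_l|\le(\pi_{ij}/\pi_{il})^\tau. \tag{7}$$

Change the basis of $\Lambda$ so that $A_{J_1}=I$. The $kd+1$ numbers $\lambda_l^{ij}$ are rational functions of the remaining $kd$ entries of $A$. They therefore satisfy a nonzero polynomial relation $P=0$. The polynomial $P$ depends only on $k$, the sets $J_i$ and the chosen triples $(i,j,l)$. It can thus be taken from a finite list that is independent of $\tau$ and of the formulation.

The ratios $\pi_{ij}/\pi_{il}$ in (7) are multiplicatively independent. Indeed, their numerators are distinct primes, and none occurs in a denominator, because $j\in J_i$ while $l\notin J_i$.

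By (7), each nonzero term of $P$ has modulus between two positive constant multiples of $\sigma^\tau$, where $\sigma>0$ is different for different terms. For large $\tau$, one term exceeds the sum of the moduli of the others, which contradicts $P=0$. One threshold on $\tau$ works for the whole finite list.

It follows that $\sum_ic_i\ge(n-k)d=n\mu$. By (a) and convexity,

$$N\ge\sum_i2^{c_i}\ge n2^\mu .\qquad\square$$

*Remark 2.1* (Sharpness) The ratio of the two bounds is at most $2^{m^2/(4n)}(1+2m/n)$. Hence

$$\max_RN_k(R)=(1+o(1))\,n\,2^{m-k}$$

as $n/m^2\to\infty$, uniformly in $k$. In this regime, general LMIs give no asymptotic advantage over the linear inequalities of Lemma 2.1 in the worst case. Already for $n=m^2$, polynomial size requires $k\ge m-O(\log m)$.

### 2.4 A Result for Generic Radii

The radii in Theorem 2.1 are widely separated. We now show that exponential growth also occurs for almost all radii, including radii that are arbitrarily close to one another.

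**Theorem 2.2** (Generic Radii) *For almost all $R\in\mathbb R^{n,m}$ with $R>0$, and all $0\le k\le\min(m,n)$,*

$$N_k(R)\ \ge\ \frac n2\exp\Big(\frac{\mu^2}{2m}\Big).$$

*The same bound holds for exact formulations of any set that contains the origin and generates a cone with closure $\mathcal K(R)$.*

*Proof* The matrices of rank at most $k$ form a set of dimension $k(n+m-k)=nm-(n-k)(m-k)$. Those obtained from them by changing fewer than $(n-k)(m-k)$ entries therefore form a null set; see [12]. Take $R$ outside these null sets for all $k$.

Apply Lemma 2.2. Let $d_i$ be the least number of nonzero entries of a vector in $r_i+\Lambda^\perp$. Changing $\sum_id_i$ entries of $R$ moves all its rows into $\Lambda^\perp$, which has dimension $k$. Thus

$$\sum_id_i\ge(n-k)(m-k)=n\mu. \tag{8}$$

Suppose that $H_i(s,s')$ has a nonzero entry, at position $\omega$. By (5), the vector $w^{i,\omega}/[H_i]_\omega$ belongs to $r_i+\Lambda^\perp$. By (b), it vanishes wherever $s$ and $s'$ differ. Writing $\delta$ for the Hamming distance, we conclude that

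$$H_i(s,s')=0\qquad\text{if }\ \delta(s,s')>m-d_i. \tag{9}$$

Keep only the $2^{m-1}$ sign vectors with an even number of negative entries. Their mutual distances are even. Select one positive diagonal entry in each of their diagonal blocks, and let $\tilde H$ be the resulting principal submatrix of $H_i$. With $g=\lfloor(m-d_i)/2\rfloor$, define

$$P(s,s')=\prod_{l=1}^{g}\big(\delta(s,s')-2l\big).$$

By (9), the matrix $\tilde H\odot P$ is diagonal and nonsingular. Each column of $P$ is a polynomial of degree at most $g$ in $s$, so Hoeffding's inequality gives

$$\operatorname{rank}P\le\sum_{l\le g}\binom ml\le2^m\exp\Big(-\frac{d_i^2}{2m}\Big).$$

Since $2^{m-1}\le\operatorname{rank}\tilde H\cdot\operatorname{rank}P$, we obtain $\operatorname{rank}H_i\ge\frac12\exp(d_i^2/(2m))$. The theorem follows from (a), (8) and convexity. □

### 2.5 A Result with Few Constraints

Theorems 2.1 and 2.2 are informative only for $k<n$, so they never force more slack variables than about half of the $m+n$ design variables. To go further, we need the following estimate.

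**Lemma 2.3** *Let $E_j$, $j\in J$, be kernels such that $E_j$ separates $j$ and $\operatorname{rank}\sum_jE_j\le N$. If they span a linear space of dimension $\nu\ge1$, then $|J|\le\nu\log_2N$.*

*Proof* We use two classical facts. First, the centroid of a convex body of dimension $\nu-1$ divides every chord through it in a ratio of at most $(\nu-1):1$; see [18].

The second is Holevo's bound [19]. Let $\rho_\pm\succeq0$ have trace one, and let $\mathsf S(\rho)=-\operatorname{tr}\rho\log_2\rho$. Given matrices $M_o\succeq0$ with sum $I$, draw a uniform sign, and then an outcome $o$ with probability $\operatorname{tr}(M_o\rho_\pm)$. The mutual information between sign and outcome is at most

$$\mathsf S\big(\tfrac12(\rho_++\rho_-)\big)-\tfrac12\mathsf S(\rho_+)-\tfrac12\mathsf S(\rho_-).$$

All kernels have the same nonzero trace, so the convex hull of the $E_j$ has dimension $\nu-1$. Let $E$ be its centroid. By the first fact, $E=\frac1\nu E_j+(1-\frac1\nu)E_j'$ for some $E'_j$ in the hull. Hence $E\succeq E_j/\nu$ for every $j\in J$.

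Factor $E=Z^\top Z$, where $Z$ has full row rank, and thus at most $N$ rows. Let $Z_s$ be its block columns. The matrices $\rho_s=Z_sZ_s^\top$ have trace one.

Since $E_j$ separates $j$, it is the sum of two positive semidefinite matrices $E_j^\pm$, supported on the blocks with $s_j=\pm1$. From $E_j/\nu\preceq Z^\top Z$ we get

$$E_j^\pm/\nu=Z^\top M_j^\pm Z,\qquad M_j^\pm\succeq0,\qquad M_j^++M_j^-\preceq I .$$

Moreover, $\operatorname{tr}(M_j^\pm\rho_s)$ equals $1/\nu$ if $s_j=\pm1$, and zero otherwise. The three matrices $M_j^+$, $M_j^-$ and $I-M_j^+-M_j^-$ therefore reveal $s_j$ with probability $1/\nu$, and otherwise reveal nothing. The mutual information is $1/\nu$, and this remains true after averaging $\rho_s$ over any of the other signs.

Now average $\rho_s$ over the signs $s_j$, $j\in J$, one at a time. By Holevo's bound, each step raises the mean entropy by at least $1/\nu$. The entropy always lies between $0$ and $\log_2N$, which proves the claim. □

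*Example 2.1* (A Single Constraint) Let $n=1$ and $R=\mathbf 1^\top$. By (5), the kernels $E_{1j}$ span a space of dimension at most $k+1$. Lemma 2.3 gives the lower bound in

$$2^{m/(k+1)}\le N_k(\mathbf 1^\top)\le(k+1)\,2^{\lceil m/(k+1)\rceil}.$$

For the upper bound, split $x$ into $k+1$ nearly equal groups. Bound their 1-norms by $\xi_1,\dots,\xi_k$ and $y-\sum_l\xi_l$, enumerating signs within each group. For one constraint, the number of slack variables needed for polynomial size is thus of order $m/\log m$.

The next theorem shows that constraints with small overlaps cannot share these savings.

**Theorem 2.3** (Radii with Small Overlaps) *Suppose that every column of $R\ge0$ has at least $D\ge1$ positive entries, and that any two distinct columns are both positive in at most $t$ rows. Then every exact formulation of $\mathcal K(R)$ of size $N$ with $k$ slack variables satisfies*

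$$k+n\ \ge\ \frac{m}{1+(t/D)\log_2N}.$$

*Proof* We may assume $k\le m$. Apply Lemma 2.2 and put $L=\log_2N$. Lemma 2.3 with $|J|=1$ shows that $L\ge1$.

For each nonzero row $i$, let the rows of $A_i$ be a basis for the span of the vectors $w^{i,\omega}$. The columns of $A_i$ outside $T_i$ vanish. By (5), the rows of all the $A_i$ lie in a common space of dimension at most $k+n$. For $J\subseteq T_i$, Lemma 2.3 gives

$$\operatorname{rank}[A_i]_J=\dim\operatorname{span}\{E_{ij}:j\in J\}\ge|J|/L .$$

Edmonds' theorem [20] states that a nonnegative vector, whose sum over every set of columns is at most the rank of that set, is a convex combination of incidence vectors of independent sets. Extending these sets to bases, we obtain a convex combination $b^i$ of incidence vectors of column bases of $A_i$, with $b^i_j\ge1/L$ on $T_i$. The vector $b=\sum_ib^i$ satisfies $b_j\ge D/L$ for all $j$.

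For $\theta\in\mathbb R^m$, put $\Theta=\operatorname{diag}(e^{\theta_1},\dots,e^{\theta_m})$ and

$$\Phi(\theta)=\sum_i\ln\det(A_i\Theta A_i^\top)-b^\top\theta .$$

By the Cauchy–Binet formula, the $i$th logarithm is at least a constant plus $\sum_{j\in J}\theta_j$, for every column basis $J$ of $A_i$. Averaging over bases shows that $\Phi$ is bounded below. Hence its gradient tends to zero along some sequence.

This gradient equals the diagonal of $\sum_i\Pi_i(\theta)$ minus $b$, where $\Pi_i(\theta)$ is the orthogonal projector onto the row space of $A_i\Theta^{1/2}$. Passing to a subsequence, we obtain orthogonal projectors $\Pi_i$, supported on $T_i\times T_i$, whose sum $W$ has diagonal $b$ and rank at most $k+n$.

At most $t$ projectors contribute to any off-diagonal entry of $W$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{l\ne j}W_{jl}^2\le t\sum_i\sum_l[\Pi_i]_{jl}^2=t\sum_i[\Pi_i]_{jj}=t\,b_j .$$

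The matrix $\tilde W$ with entries $W_{jl}/\sqrt{b_jb_l}$ has trace $m$ and satisfies $\|\tilde W\|_F^2\le m(1+tL/D)$. The result follows from $(\operatorname{tr}\tilde W)^2\le\operatorname{rank}\tilde W\cdot\|\tilde W\|_F^2$. □

**Corollary 2.1** (Nearly One Slack Variable per Design Variable) *Let $D\ge3$ be prime. Index the rows of $R$ by the pairs $(a,b)\in\mathbb F_D^2$, and its columns by the polynomials $f$ over $\mathbb F_D$ of degree at most two. Let the entry be one if $f(a)=b$, and zero otherwise. The resulting interval LP has $M=D^3+D^2$ design variables in total, and every exact formulation of size $N$ has*

$$k\ \ge\ M-4M^{2/3}\log_2N$$

*slack variables.*

*Proof* Here $n=D^2$, $m=D^3$ and $t=2$. Theorem 2.3 and the inequality $1/(1+u)\ge1-u$ give

$$k\ge M-2D^2-2D^2\log_2N .$$

It remains to use $\log_2N\ge1$ and $D^2\le M^{2/3}$. □

Thus, even size $2^{o(M^{1/3})}$ requires $(1-o(1))M$ slack variables for this family.

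## 3 SDPs with Full Interval Coefficient Matrices

A diagonal LMI of order $n$ contains only $n$ scalar constraints. A full interval LMI can have quadratically many independent constraints active at one point. Together with Theorem 2.2, this gives a bound that is much larger than the size of (2).

**Theorem 3.1** *Let $h\ge2$, $n=2h+1$, $m=h^2$ and $B_0=\mathbf 1\mathbf 1^\top$. There is an affine map $\bar F(y)$, $y\in\mathbb R^m$, with the following property. For almost all symmetric $B_1,\dots,B_m>0$ and every $0<\gamma\le1$, each exact formulation of the feasible set of (1) with at most $(1-\gamma)m$ slack variables has size*

$$N\ \ge\ \exp\Big(\frac{\gamma^4(n-1)^2}{8}\Big).$$

*Proof* Partition the $n$ indices as $\{0\}\cup I\cup I'$, with $|I|=|I'|=h$. For $s\in\{\pm1\}^n$, let $w(s)$ and $w'(s)$ count the entries in $I$ and $I'$, respectively, that differ from $s_0$. Put

$$\psi(u)=(u-1)(2u-1),\qquad q(s)=\psi(w(s))+\psi(w'(s)).$$

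Then $q\ge0$, and its zeros are $\pm s^{ab}$, where $s^{ab}=\mathbf 1-2e_a-2e_b$ for $a\in I$, $b\in I'$.

We have $w(s)=\frac12\sum_{a\in I}(1-s_0s_a)$, and similarly for $w'$. So $q$ is a linear combination of a constant and of products of two signs. Hence $q(s)=s^\top Qs$ for a symmetric matrix $Q$ whose diagonal entries have a common value $\kappa$.

Choose $\varepsilon>0$ so small that $\varepsilon\kappa<1/n$ and $Z\doteq\frac1nI_n-\varepsilon Q\succ0$. For all $s$ and $v$,

$$(s^\top v)^2\le(s^\top Zs)(v^\top Z^{-1}v)=(1-\varepsilon q(s))\,v^\top Z^{-1}v .$$

Maximizing over $s$ and using the equality case of the Cauchy–Schwarz inequality, we see that

$$f_0(v)\doteq v^\top Z^{-1}v-\|v\|_1^2$$

is nonnegative and vanishes exactly on the $m$ lines spanned by the vectors $v^{ab}=Zs^{ab}$.

We next compute these vectors. Let $s=s^{ab}$, and let $s^{(c)}$ be $s$ with entry $c$ reversed. The identity $q(s^{(c)})=4\kappa-4s_c[Qs]_c$ gives

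$$s_c\,v^{ab}_c=\frac1n-\varepsilon\kappa+\frac\varepsilon4\,q(s^{(c)})>0 .$$

For $c\in I$, the value $q(s^{(c)})$ is $1$ if $c=a$, and $3$ otherwise. Set $\alpha=1/n-\varepsilon\kappa+3\varepsilon/4$ and $\beta=\varepsilon/2$, so that $\alpha>\beta>0$. The restrictions of $|v^{ab}|$ and $v^{ab}$ to $I$ are, respectively,

$$\alpha\mathbf 1-\beta e_a\qquad\text{and}\qquad\alpha\mathbf 1-(2\alpha-\beta)e_a .$$

The same formulas hold on $I'$, with $b$ in place of $a$.

For $0<\zeta<h\alpha$, the vectors $\alpha\mathbf 1-\zeta e_a$, $a\in I$, form a basis of $\mathbb R^h$. Inspection of the $I\times I'$ blocks now shows that the $m$ matrices $v^{ab}(v^{ab})^\top$ are linearly independent. So are the $m$ matrices $|v^{ab}||v^{ab}|^\top$.

Relabel the vectors as $v^1,\dots,v^m$. By the first independence statement, there are $C_l\in\mathbb S^n$ such that $(v^i)^\top C_lv^i$ is one for $i=l$ and zero otherwise. Define

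$$\bar F(y)=-Z^{-1}-\sum_ly_lC_l,\qquad R_{ij}=|v^i|^\top B_j|v^i| .$$

By the second statement, the linear map $(B_1,\dots,B_m)\mapsto R$ is onto $\mathbb R^{m,m}$. Thus, for almost all positive $B_j$, the matrix $R$ satisfies the conclusion of Theorem 2.2.

Let $\mathcal F$ be the feasible set of (1). By [1, Lemma 2.2], a point $(x,y)$ belongs to $\mathcal F$ if and only if $f_0(v)+g_{x,y}(v)\ge0$ for all $v$, where

$$g_{x,y}(v)=\sum_ly_l\,v^\top C_lv-\sum_j|x_j|\,|v|^\top B_j|v| .$$

In particular $0\in\mathcal F$. Taking $v=v^i$ shows that $\mathcal F\subseteq\mathcal K(R)$.

Conversely, suppose $R|x|<y$. Then $g_{x,y}$ is positive at every zero of $f_0$ on the unit sphere. By compactness, a small positive multiple of $(x,y)$ belongs to $\mathcal F$. The cone generated by $\mathcal F$ therefore has closure $\mathcal K(R)$.

We apply Theorem 2.2 with $m$ rows and $m$ columns. Here $\mu=(m-k)^2/m\ge\gamma^2m$, so

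$$N\ge\frac m2\exp\Big(\frac{\gamma^4m}{2}\Big).$$

Since $m=(n-1)^2/4\ge4$, the claim follows. □

*Remark 3.1* With $m$ slack variables, (2) describes the same set with size $n2^{n-1}+2m$. By Theorem 3.1, every formulation of size $2^{o(n^2)}$ must have at least $(1-o(1))m$ slack variables.

## 4 Numerical Example

We evaluate the bounds for interval LPs with $m=40$ uncertain columns and $n=1600$ constraints. Entries in scientific notation are rounded to three digits.

| Slack variables $k$ | Lower bound, almost all radii (Theorem 2.2) | Lower bound, worst case (Theorem 2.1) | Upper bound (Lemma 2.1) |
|---|---|---|---|
| 40 | $800$ | $1600$ | $1680$ |
| 30 | $2.67\times10^{3}$ | $1.44\times10^{6}$ | $1.64\times10^{6}$ |
| 20 | $1.05\times10^{5}$ | $1.41\times10^{9}$ | $1.68\times10^{9}$ |
| 10 | $5.35\times10^{7}$ | $1.51\times10^{12}$ | $1.72\times10^{12}$ |
| 0 | $3.88\times10^{11}$ | $1.76\times10^{15}$ | $1.76\times10^{15}$ |

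In each row, the worst-case optimum over all semidefinite formulations is determined within a factor of $1.2$. By contrast, Example 2.1 describes a single constraint in 40 uncertain variables by 160 inequalities and only 9 slack variables.

## 5 Conclusions

The slack variables in the formulation of [1] cannot, in general, be substantially reduced without a large increase in size. For interval LPs with $n/m^2\to\infty$, the optimal worst-case size with $k$ slack variables is asymptotic to $n2^{m-k}$, even when arbitrary LMIs are allowed. There are explicit instances with radii 0 and 1 for which polynomial size requires asymptotically one slack variable per design variable. For full interval LMIs, omitting a fixed fraction of the slack variables can force size $2^{\Omega(n^2)}$.

All these statements concern exact descriptions of the feasible set, and not approximations or reformulations tailored to one objective. We have not determined whether the exponent in Theorem 2.2 is sharp.
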